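# Off-the-grid recovery of signed mixtures from an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signed mixtures of normalized features from a continuous dictionary whose kernel is totally positive. This covers Gaussian spike deconvolution and Laplace transform inversion on any design. We measure the separation of two parameters by the largest sum of squared sines of successive angles along a chain of features between them. If consecutive parameters are at separation at least 12, then interpolating certificates exist and total variation minimization recovers the mixture exactly. Under Gaussian noise, the off-the-grid Lasso then satisfies prediction and estimation bounds with universal constants. No differentiability, limit kernel or sample near the sources is required. The threshold 12 cannot be replaced by any number below 3, and no separation in the Riemannian metric gives the same conclusions. Our bounds contain the logarithm of the signal-to-noise ratio, and we show that no tuning of the estimator removes it.

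## 1. Introduction

### 1.1. Model and method

Let $\Theta$ be a compact subset of $[-\infty,+\infty]$, let $H$ be a real Hilbert space, and let $\phi:\Theta\to H$ be continuous with $\|\phi(\theta)\|=1$. We set $\mathcal K(\theta,\theta')=\langle\phi(\theta),\phi(\theta')\rangle$ and, for a finite signed measure $\mu$ on $\Theta$, $\Phi\mu=\int\phi\,d\mu$. The observation is
$$
y=\Phi\mu^\star+w,\qquad \mu^\star=\sum_{k=1}^s\beta_k^\star\,\delta_{\theta_k^\star},\qquad \theta_1^\star<\dots<\theta_s^\star,
$$
where the amplitudes $\beta_k^\star$ are non-zero and of arbitrary signs.

**Assumption 1.1 (Noise).** There is $\varepsilon>0$ such that, for every $f\in H$, the variable $\langle w,f\rangle$ is centered Gaussian with variance at most $\varepsilon^2\|f\|^2$.

This is the model of Butucea, Delmas, Dutfoy and Hardy [5], with $\varepsilon=\sigma\sqrt{\Delta_T}$ in their notation. Given $\kappa>0$ and $K\ge s$, their estimator $\hat\mu$ minimizes
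$$
\tfrac12\|y-\Phi\mu\|^2+\kappa\|\mu\|_{\rm TV}\tag{1}
$$
over the measures with at most $K$ atoms.

They work out two examples: Gaussian spikes inside a long and fine regular grid, and exponentials observed on the whole half-line. We ask whether one separation condition, with one numerical threshold, gives their conclusions for these dictionaries on **every** design. The answer is yes, and it uses only the following property.

**Assumption 1.2 (Total positivity).** For all $n$ and all $x_1\le\dots\le x_n$, $y_1\le\dots\le y_n$ in $\Theta$, we have $\det\big(\mathcal K(x_i,y_j)\big)_{i,j}\ge0$.

### 1.2. Examples

Let $H=L^2(\lambda)$, where the design $\lambda$ is a $\sigma$-finite measure on $\mathbb R$, and let $\phi=\varphi/\|\varphi\|$. The composition formula [12] reads
$$
\det\big(\langle\varphi(x_i),\varphi(y_j)\rangle\big)=\int_{t_1<\dots<t_n}\det\big(\varphi(x_i,t_k)\big)\det\big(\varphi(y_j,t_k)\big)\,d\lambda^{\otimes n}(t).
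$$
So Assumption 1.2 holds for every design as soon as all the ordered minors of $\varphi$ of a given size have the same sign. Classical cases [12] are the Gaussian $e^{-(t-\theta)^2/2\sigma_0^2}$, the exponential $e^{-\theta t}$, the truncated powers $(t-\theta)_+^m$, and $e^{-|t-\theta|}$. The last one is excluded from [5] for lack of smoothness. Translates of the sinc function or of $1/(1+t^2)$ are not covered here.

### 1.3. Previous work

Certificates for signed mixtures are usually built by interpolating the signs with the kernel and its derivative. This requires local concavity of the kernel and decay of several of its derivatives. Poon, Keriven and Peyré [13] express these conditions in the Riemannian metric $\mathfrak d$, which here is the arc length of the curve $\phi$, and treat random designs. In [5] the conditions are transferred from a limit kernel, to which $\mathcal K$ and its derivatives must be $O(1/s)$-close. One may take $\mathcal K$ as its own limit, but the constants then depend on the design. Certificates can also be borrowed from a comparable kernel [9].

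The closest results concern irregular deterministic designs. Bernstein and Fernandez-Granda [2] recover separated Gaussian spikes when two samples lie near each spike. Bernstein, Liu, Papadaniil and Fernandez-Granda [3] treat normalized features under assumed concavity and decay conditions. They point out that these may fail when the samples are scarce or distant, and they ask to what extent the conditions on derivatives are necessary. On favorable designs, these works give smaller separation constants than ours.

Arbitrary designs have been treated for non-negative amplitudes, by means of Chebyshev systems [8, 15]. We know of no corresponding result for arbitrary signs.

### 1.4. Contributions

For $\theta\le\theta'$ in $\Theta$, we define the *angular variation*
$$
\mathcal D(\theta,\theta')=\sup\Big\{\sum_{i=1}^n\big(1-\mathcal K(x_{i-1},x_i)^2\big)\ :\ n\ge1,\ \theta\le x_0\le\dots\le x_n\le\theta',\ x_i\in\Theta\Big\},
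$$
and we write $\mathcal D(\Theta)=\mathcal D(\min\Theta,\max\Theta)$. Arc length adds up the angles between successive features, whereas $\mathcal D$ adds up their squared sines. It therefore gives little weight to small oscillations of the curve.

We show that $\mathcal D$ can take over both roles of $\mathfrak d$ in [5]: it separates the sources and it measures the size of the dictionary. The main observation is that projecting out a feature lying on one side of a chain lowers the variation of that chain by at most one. It follows that combinations of a few features on opposite sides of a chain with large variation are almost orthogonal, however much cancellation they contain. This replaces all the assumptions on derivatives.

## 2. Main results

We say that $\mu^\star$ is *separated* if
$$
\mathcal D(\theta_k^\star,\theta_{k+1}^\star)\ge12\qquad\text{for }1\le k<s.\tag{2}
$$

**Theorem 2.1.** *Suppose that Assumption 1.2 and (2) hold. For every $v\in\{-1,1\}^s$, there is $p\in H$ with $\|p\|\le1.1\sqrt s$ such that $\eta=\langle\phi(\cdot),p\rangle$ satisfies $\eta(\theta_k^\star)=v_k$ for all $k$, and*
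$$
|\eta(\theta)|\le1-\min\Big(\frac17,\ \frac12\min_k\|\phi(\theta)-\phi(\theta_k^\star)\|^2\Big)\qquad\text{for all }\theta\in\Theta.
$$
*If $\phi$ is injective, then $\mu^\star$ is the unique minimizer of $\|\mu\|_{\rm TV}$ subject to $\Phi\mu=\Phi\mu^\star$.*

The near region of $\theta_k^\star$ is $N_k=\{\theta\in\Theta:\mathcal K(\theta,\theta_k^\star)^2\ge1/e\}$, and the far region is $N_{\rm far}=\Theta\setminus\bigcup_kN_k$.

**Theorem 2.2.** *Suppose that Assumptions 1.1 and 1.2 and (2) hold. There is a universal constant $\mathcal C$ such that, for every $\tau>1$, the following holds with probability at least $1-1/\tau$. For every*
$$
\kappa\ge\mathcal C\,\varepsilon\sqrt{\log\tau+\log\big(1+\mathcal D(\Theta)\big)+\log\big(e+\|\beta^\star\|_\infty/\varepsilon\big)},\tag{3}
$$
*and every measure $\hat\mu$ at which (1) is no larger than at $\mu^\star$, we have*
$$
\|\Phi\hat\mu-\Phi\mu^\star\|\le2.3\,\sqrt s\,\kappa.
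$$
*Moreover, each of the following quantities is at most $40\,s\kappa$:*
$$
\sum_k\big|\hat\mu(N_k)-\beta_k^\star\big|,\qquad
|\hat\mu|(N_{\rm far})+\sum_k\Big||\hat\mu|(N_k)-|\beta_k^\star|\Big|,\qquad
\sum_k\int_{N_k}\|\phi-\phi(\theta_k^\star)\|^2\,d|\hat\mu|.
$$

The theorem applies to the estimator of [5] for every $K\ge s$, and to the minimizers of (1) over all measures. Location errors are measured by the distance between features, which is small throughout a region that the design cannot resolve.

**Remark 2.3 (Size of the dictionary).** Lemma 3.2 gives $\mathcal D(\Theta)\le T-1$ for every design with $T$ points. Conversely, cutting a chain into blocks of variation in $[12,13)$ gives at least $\mathcal D(\Theta)/13$ points satisfying (2). By Lemma 3.2 (i), their Gram matrix has its spectrum in $[0.99,1.01]$. For noise that is white on their span, the lower bound for sparse regression [14] shows that a squared error of order $\varepsilon^2s\log(\mathcal D(\Theta)/s)$ is unavoidable when $\mathcal D(\Theta)/s$ is large.

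**Remark 2.4 (Sharpness).** The smallest universal threshold in (2) lies in $[3,12]$, by Proposition 5.2; we do not determine it. Proposition 6.1 shows that $\mathcal D$ cannot be replaced by $\mathfrak d$. Proposition 6.2 shows that the last logarithm in (3) cannot be removed from the prediction bound.

**Outline of the paper.** Section 3 studies $\mathcal D$. Section 4 states a deterministic inequality and deduces Theorem 2.1 from it. Sections 5 and 6 treat the two dictionaries. Appendices A and B prove Theorem 2.2 and the deterministic inequality, and Appendix C bounds the noise.

## 3. The angular variation of a totally positive dictionary

### 3.1. Projecting out one feature

Call a finite sequence $\mathbf f$ in $H$ *totally positive* (TP) if all the minors of its Gram matrix are non-negative. This property is preserved by taking subsequences, reversing the order and rescaling terms by positive numbers. Let $V(\mathbf f)$ be the sum of the squared sines of the angles between successive terms, after zero terms have been deleted.

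**Lemma 3.1.** *Let $\mathbf f=(f_0,\dots,f_n)$ be TP with $f_0\neq0$, and let $Q$ be the orthogonal projection on $f_0^\perp$.*

*(i) For non-zero terms with $i\le j\le k$, we have $0\le\cos(f_i,f_k)\le\cos(f_i,f_j)\cos(f_j,f_k)$. If $f_n\ne0$, then $\cos^2(f_0,f_n)\le e^{-V(\mathbf f)}$.*

*(ii) The sequence $Q\mathbf f$ is TP.*

*(iii) If $i\le j$ and $Qf_i\ne0$, then $\langle Qf_i,Qf_j\rangle/\|Qf_i\|^2\ge\langle f_i,f_j\rangle/\|f_i\|^2$.*

*(iv) Every subsequence $\mathbf g$ of $\mathbf f$ satisfies $V(Q\mathbf g)\ge V(\mathbf g)-1$.*

The product inequality in (i) and Point (ii) are classical, see [1, 12].

*Proof.* We may delete the zero terms and normalize the others. The minor with rows $(i,j)$ and columns $(j,k)$ gives the first part of (i). Iterating it and using $1-x\le e^{-x}$ gives the second part.

A minor of the Gram matrix of $Q\mathbf f$ vanishes if it involves the index $0$. Otherwise, by Schur's formula, it equals the corresponding minor for $\mathbf f$ with row and column $0$ added. This proves (ii).

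Write $\langle f_0,f_i\rangle=\cos\alpha_i$ with $\alpha_i\in[0,\pi/2]$. By (i), the sequence $(\alpha_i)$ is non-decreasing. For $i\le j$ and $r=\langle f_i,f_j\rangle$, Point (i) also gives $r-\cos\alpha_i\cos\alpha_j\ge r\sin^2\alpha_i$, which is (iii).

For (iv), let $f_i,f_j$ be successive terms of $\mathbf g$. We claim that their contribution to $V$ decreases by at most $\cos^2\alpha_i-\cos^2\alpha_j$. If $\alpha_i=0$, the contribution disappears and it was equal to this quantity. Otherwise $Qf_i$ and $Qf_j$ are non-zero, their cosine $r'$ belongs to $[0,1]$ by (ii), and the decrease is
$$
r'^2-(\cos\alpha_i\cos\alpha_j+r'\sin\alpha_i\sin\alpha_j)^2.
$$
This is a convex function of $r'$, non-positive at $0$. Its value at $1$ is
$$
\sin^2(\alpha_j-\alpha_i)\le\sin(\alpha_j-\alpha_i)\sin(\alpha_j+\alpha_i)=\cos^2\alpha_i-\cos^2\alpha_j.
$$
The claim follows, and these bounds telescope to at most $1$. ∎

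Assumption 1.2 is in force from now on. By multilinearity of the determinant, $(\Phi\nu_1,\dots,\Phi\nu_n)$ is TP whenever the $\nu_i$ are non-negative measures whose supports are in non-decreasing order.

**Lemma 3.2.** *Let $x\le y\le z$ in $\Theta$.*

*(i) We have $0\le\mathcal K(x,z)\le\mathcal K(x,y)\mathcal K(y,z)$ and $\mathcal K(x,z)^2\le e^{-\mathcal D(x,z)}$.*

*(ii) We have $0\le\mathcal D(x,z)-\mathcal D(x,y)-\mathcal D(y,z)\le1$.*

*(iii) The quantity $\mathcal D(\Theta)$ is finite and at most $\dim H-1$.*

*Proof.* Point (i) follows from Lemma 3.1 (i). For (ii), note that chains can be concatenated and that at most one step of a chain jumps over $y$. By compactness, $\Theta$ is covered by finitely many intervals on which $\mathcal K\ge1/2$, so (i) and (ii) give finiteness. Finally, take a TP sequence spanning a space of dimension $d$, and project out its first non-zero term $d-1$ times. The resulting sequence has $V=0$, so the initial one has $V\le d-1$. ∎

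For a smooth dictionary on an interval, $\mathcal D\le\mathfrak d$ because $\sin^2\alpha\le\alpha$. If $\mathcal K\le1-c$ at distance $r$, as is assumed in [5, Section 7], then also $\mathcal D\ge c\lfloor\mathfrak d/r\rfloor$. The two quantities are therefore comparable at large distances in that setting.

### 3.2. Decorrelation across a chain

Set $\Lambda_m=(1+e+\dots+e^{m-1})^{1/2}$.

**Proposition 3.3.** *Suppose that the concatenated sequence $(f_1,\dots,f_m,\mathbf c,g_n,\dots,g_1)$ is TP. For all $f\in\operatorname{span}(f_i)$ and $g\in\operatorname{span}(g_j)$, we have*
$$
|\langle f,g\rangle|\le\Lambda_m\Lambda_n\,e^{-V(\mathbf c)/2}\,\|f\|\,\|g\|.
$$

*Proof.* After deleting terms, we may suppose that each of the families $(f_i)$ and $(g_j)$ is linearly independent. We may also suppose that $\xi:=\Lambda_m^2\Lambda_n^2e^{-V(\mathbf c)}<1$. Let $G_{i,j}$ be the Gram determinant of $f_1,\dots,f_i,g_1,\dots,g_j$, with $G_{0,0}=1$. Then $G_{i,0}$ and $G_{0,j}$ are positive.

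Suppose that $G_{i-1,j}$ and $G_{i,j-1}$ are positive. Let $Q$ project on the orthogonal complement of $f_1,\dots,f_{i-1},g_1,\dots,g_{j-1}$. Then $Qf_i$ and $Qg_j$ are non-zero; call $r_{ij}$ their cosine. The projection $Q$ is obtained in $i+j-2$ steps, each of which projects out the first or the last remaining term. By Lemma 3.1, the sequence $(Qf_i,Q\mathbf c,Qg_j)$ is TP and
$$
r_{ij}^2\le e^{\,i+j-2-V(\mathbf c)}<1.
$$
Schur's formula gives $G_{i,j}G_{i-1,j-1}=G_{i-1,j}G_{i,j-1}(1-r_{ij}^2)$. By induction, all the $G_{i,j}$ are positive. Multiplying these identities yields
$$
\frac{G_{m,n}}{G_{m,0}G_{0,n}}=\prod_{i,j}(1-r_{ij}^2)\ge1-\sum_{i,j}r_{ij}^2\ge1-\xi.
$$
Let $B$ be the matrix of scalar products between orthonormal bases of the two spans. The left-hand side equals $\det(I-BB^\top)$, which is at most $1-\|B\|_{\rm op}^2$. Hence $\|B\|^2_{\rm op}\le\xi$. ∎

The product formula above is the chain rule for Gaussian mutual information, see [10].

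## 4. Certificates

Assume (2), and write $\phi_k=\phi(\theta_k^\star)$ and $v_k=\operatorname{sign}\beta_k^\star$. By Lemma 3.2 (i), we have $N_k=\Theta\cap[a_k,b_k]$ for some $a_k,b_k\in\Theta$, with
$$
\mathcal D(a_k,\theta_k^\star)\le1,\qquad\mathcal D(\theta_k^\star,b_k)\le1.\tag{4}
$$
The near regions are disjoint. Indeed, an overlap of $N_k$ and $N_{k+1}$ would give $\mathcal D(\theta_k^\star,\theta_{k+1}^\star)\le3$ by Lemma 3.2 (ii).

We use a signed variant of the near and far decomposition of [5, 6, 16]. Given a signed measure $\mu$, let $\mu_k$ be the restriction to $N_k$ of the positive part of $v_k\mu$. The remainder $\rho=\mu-\sum_kv_k\mu_k$ consists of the far mass and of the near mass with the wrong sign. Set
$$
g_k=\Phi\mu_k-|\beta_k^\star|\phi_k,\qquad h=\Phi\mu-\Phi\mu^\star=\sum_kv_kg_k+\Phi\rho,
$$
$$
I_1=\sum_k\|g_k\|,\qquad I_2=\sum_k\int\big(1-\mathcal K(\cdot,\theta_k^\star)\big)\,d\mu_k,\qquad I_3=\|\rho\|_{\rm TV}.
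$$

**Proposition 4.1.** *Under Assumption 1.2 and (2), every finite signed measure $\mu$ satisfies*
$$
I_1\le2.1\sqrt s\,\|h\|+3.6\,I_3,\tag{5}
$$
$$
I_2+\tfrac17I_3\le\|\mu\|_{\rm TV}-\|\mu^\star\|_{\rm TV}+1.1\sqrt s\,\|h\|.\tag{6}
$$

The proof is in Appendix B. The certificates follow by duality.

*Proof of Theorem 2.1.* Suppose that $h=0$ and $\|\mu\|_{\rm TV}\le\|\mu^\star\|_{\rm TV}$. Then (6) gives $I_2=I_3=0$, and (5) gives $I_1=0$. If $\phi$ is injective, each $\mu_k$ is thus concentrated at $\theta_k^\star$ and has mass $|\beta_k^\star|$. So $\mu=\mu^\star$.

Now fix $v$ and take $\beta^\star=v$. Let $\omega_\pm(\theta)=\mathcal K(\theta,\theta_k^\star)$ if $\theta\in N_k$ and $v_k=\pm1$, and let $\omega_\pm(\theta)=6/7$ otherwise. The functional
$$
L(\mu)=\int\omega_+\,d\mu^++\int\omega_-\,d\mu^-=\|\mu\|_{\rm TV}-I_2-\tfrac17I_3
$$
is non-negative and sublinear. Hence so is
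$$
\Psi(f)=\inf_\mu\big\{L(\mu)+1.1\sqrt s\,\|\Phi\mu-f\|\big\},\qquad f\in H.
$$
We have $\Psi(f)\le1.1\sqrt s\|f\|$ and $\Psi(\pm\phi(\theta))\le\omega_\pm(\theta)$. By (6), we also have $\Psi(\Phi\mu^\star)\ge s$.

The Hahn–Banach theorem gives $p\in H$ with $\langle\cdot,p\rangle\le\Psi$ and equality at $\Phi\mu^\star$. Then $\|p\|\le1.1\sqrt s$ and $\pm\eta\le\omega_\pm$, which implies the stated bound on $|\eta|$. Finally, $\sum_kv_k\eta(\theta_k^\star)\ge s$ and $|\eta|\le1$ force $\eta(\theta_k^\star)=v_k$. ∎

## 5. Gaussian spike deconvolution

### 5.1. Arbitrary design points

Let $t_1<\dots<t_T$ be arbitrary with $T\ge2$, let $\lambda=T^{-1}\sum_j\delta_{t_j}$, and let $\varphi(\theta,t)=e^{-(t-\theta)^2/2\sigma_0^2}$. The normalized features extend continuously and injectively to $\Theta=[-\infty,+\infty]$. With independent $\mathcal N(0,\sigma^2)$ errors, we have $\varepsilon=\sigma/\sqrt T$.

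Let $m$ be the largest number of design points in an interval of length $\sigma_0$, and set $r_0=2\sigma_0\sqrt{\log(12m)}$. For a regular grid, of any step and any size, one may take $r_0=3\sigma_0$ instead.

**Corollary 5.1.** *Suppose that each interval $[\theta_k^\star,\theta_{k+1}^\star]$ contains 14 design points at mutual distances at least $r_0$. Then Theorem 2.1 applies. Suppose in addition that $\|\beta^\star\|_\infty\le\sigma T^\gamma$ for some $\gamma>0$, and take $\kappa=C_\gamma\sigma\sqrt{\log(T)/T}$, where $C_\gamma$ is a large enough constant depending only on $\gamma$. With probability at least $1-T^{-\gamma}$, the estimation bounds of Theorem 2.2 hold and*
$$
\|\Phi\hat\mu-\Phi\mu^\star\|\le2.3\,C_\gamma\,\sigma\sqrt{\frac{s\log T}{T}}.
$$

The design may have holes around the sources, and the two extreme sources may lie anywhere outside the observation window.

*Proof.* With $S(x)=\sum_je^{-(x-t_j)^2/\sigma_0^2}$, we have
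$$
\mathcal K(x,y)=e^{-(x-y)^2/4\sigma_0^2}\,\frac{S((x+y)/2)}{\sqrt{S(x)S(y)}}.
$$
In general, $S(t_j)\ge1$ and $S\le2m\sum_{i\ge0}e^{-i^2}\le3m$. On a regular grid of step $\Delta$, we have $S(t_j)\ge S_0$ and $S\le2S_0$, where $S_0=\sum_{i=0}^{T-1}e^{-i^2\Delta^2/\sigma_0^2}$. In both cases, two design points at distance at least $r_0$ have correlation at most $1/4$. Hence $\mathcal D(\theta_k^\star,\theta_{k+1}^\star)\ge13\cdot15/16>12$. We conclude with $\tau=T^\gamma$ and $\mathcal D(\Theta)\le T-1$. ∎

### 5.2. A lower bound on the separation

**Proposition 5.2.** *For every $\delta>0$, there are a design with four points and $\theta_1<\theta_2$ such that $\mathcal D(\theta_1,\theta_2)\ge3-\delta$ and $\mathcal K(\theta_1,\theta_2)\le\delta$, but $\delta_{\theta_1}+\delta_{\theta_2}$ does not have minimal norm among the measures with the same image.*

*Proof.* Take $\sigma_0=1$ and the design $\{0,2b,3b,4b\}$. As $b\to\infty$, the features at these four points become orthonormal. Fix $b$ so large that the two inequalities hold whenever $\theta_1\le0$ and $\theta_2\ge4b$.

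With $x=e^{b\theta}$, the feature is proportional to $(1,c_2x^2,c_3x^3,c_4x^4)$, where the $c_i$ are positive. Let $n(x)$ be the Euclidean norm of this vector. Then
$$
4n(x)-xn'(x)=\frac{4+2c_2^2x^4+c_3^2x^6}{n(x)}\xrightarrow[x\to\infty]{}\infty.
$$
Fix $\theta_2\ge4b$ such that this quantity exceeds $4$ at $x_2=e^{b\theta_2}$.

Suppose that the norm is minimal along a sequence $x_1=e^{b\theta_1}\to0$. For each such $x_1$, duality in $\mathbb R^4$ gives a polynomial $P=p_0+p_2x^2+p_3x^3+p_4x^4$ with $|P|\le n$ on $[0,\infty)$ and $P=n$ at $x_1$ and $x_2$. Thus $P'=n'$ at both points. The coefficients are bounded, so we may pass to a subsequential limit.

Near $0$ we have $n=1+O(x^4)$ and $n'=O(x^3)$. The conditions at $x_1$ give $p_0=1$ and $p_2=0$ in the limit, and then $P\le n$ gives $p_3\le0$. But
$$
4+p_3x_2^3=4P(x_2)-x_2P'(x_2)=4n(x_2)-x_2n'(x_2)>4,
$$
a contradiction. ∎

## 6. Scaled exponential model

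Let $\varphi(\theta,t)=e^{-\theta t}$. Theorems 2.1 and 2.2 apply to any design on $\mathbb R_+$ for which these features are square integrable.

### 6.1. Comparison with the Riemannian metric

Take $\lambda(dt)=t^{a-1}dt$ with $0<a\le1$; the case $a=1$ is that of [5, Section 9]. With $x=\frac12|\log(\theta/\theta')|$, we have
$$
\mathcal K(\theta,\theta')=(\cosh x)^{-a},\qquad\mathfrak d(\theta,\theta')=\sqrt a\,x,\qquad\tfrac a2\lfloor x\rfloor\le\mathcal D(\theta,\theta')\le2ax.
$$
The upper bound is Lemma 3.2 (i). The lower bound uses unit steps in $x$ and $1-(\cosh1)^{-2a}\ge a\tanh^21$.

**Proposition 6.1.** *For all $r,\delta>0$, there are $a$ and $\theta,\theta'$ with $\mathfrak d(\theta,\theta')=r$ such that the following holds. Every $p$ interpolating the signs $(1,-1)$ at $(\theta,\theta')$ has norm at least $2/\delta$. If $w=0$ and $\mu^\star=A(\delta_\theta-\delta_{\theta'})$ with $A>0$, then for every $\kappa>0$ the estimator satisfies*
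$$
\|\hat\mu\|_{\rm TV}\le\tfrac12\|\mu^\star\|_{\rm TV}\qquad\text{or}\qquad\|\Phi\hat\mu-\Phi\mu^\star\|\ge\kappa/\delta.
$$

Taking $\delta$ small and $A/\kappa$ large shows that no Riemannian separation yields Theorem 2.1 or Theorem 2.2 with universal constants.

*Proof.* We have $\|\phi(\theta)-\phi(\theta')\|^2\le2ax=2\sqrt a\,r$, which is at most $\delta^2$ for small $a$. The first claim follows from the Cauchy–Schwarz inequality. Let $h=\Phi\hat\mu-\Phi\mu^\star$. Optimality of $\hat\mu$ among its multiples gives
$$
\kappa\|\hat\mu\|_{\rm TV}=-\langle h,\Phi\mu^\star+h\rangle\le A\delta\|h\|,
$$
which proves the second claim. ∎

### 6.2. Dependence on the amplitude

**Proposition 6.2.** *For each $n$, there is a weighted design with $n+1$ points, with $\Theta=[0,\infty]$ and $\mathcal D(\Theta)\le1$, such that the following holds. Let $\mu^\star=8^n\varepsilon\,\delta_\infty$, let $w$ have covariance $\varepsilon^2\,{\rm Id}$, and let $K\ge n+1$. With probability tending to one as $n\to\infty$, for all $\kappa>0$,*
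$$
\|\Phi\hat\mu-\Phi\mu^\star\|^2\ge\frac{n\varepsilon^2}{16}\ge\frac{\varepsilon^2}{34}\log\frac{\beta_1^\star}{\varepsilon}.
$$

*Proof.* By scaling, take $\varepsilon=1$. Let $c_i=4^{i-n-1}$ and $\lambda=\delta_0+\sum_{i=1}^nc_i^2\delta_{b^i}$ with $b>1$. In the natural orthonormal basis,
$$
\varphi(\theta)=e_0+\sum_{i=1}^nc_ie^{-\theta b^i}e_i.
$$
Since $\mathcal K(0,\infty)^2\ge15/16$, we have $\mathcal D(\Theta)\le1$.

For $1\le j\le n$, write $\phi(b^{-j-1/2})=(1-d_j^2)^{1/2}e_0+d_ju_j$, where $d_j>0$ and $u_j\perp e_0$ is a unit vector. As $b\to\infty$, the vector $\varphi(b^{-j-1/2})$ tends to $e_0+\sum_{i\le j}c_ie_i$, and in the limit $0\le\langle u_i,u_j\rangle\le4^{-|i-j|}$. Fix $b$ so large that $c_j/2\le d_j\le2c_j$ and the Gram matrix of $(u_j)$ has norm at most $2$.

The sum $\sum_j\langle w,u_j\rangle_+$ has mean $n/\sqrt{2\pi}$. Its variance is at most $2n$ by the Gaussian Poincaré inequality. So, with probability tending to one, it exceeds $0.39n$ and $\|w\|\le2\sqrt n$. We work on this event and suppose that $h=\Phi\hat\mu-\Phi\mu^\star$ satisfies $\|h\|\le\sqrt n/4$.

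Any finitely supported measure can be reduced to at most $\dim H\le K$ atoms without changing its image or increasing its norm. Hence $\hat\mu$ minimizes (1) over all such measures, and the residual $z=w-h$ satisfies
$$
\sup_\Theta|\langle z,\phi\rangle|\le\kappa,\qquad\langle z,8^ne_0+h\rangle=\kappa\|\hat\mu\|_{\rm TV}\ge\kappa\|8^ne_0+h\|.
$$
The second relation gives $\kappa\le\|z\|\le3\sqrt n$, and then $\langle z,e_0\rangle\ge\kappa-2n8^{-n}$. The first relation now gives $\langle z,u_j\rangle\le\kappa d_j+2n8^{-n}/d_j$. Since $\sum_jd_j\le1$ and $1/d_j\le2\cdot4^n$, we obtain
$$
0.39\,n\le\sum_j\langle z+h,u_j\rangle_+\le3\sqrt n+4n^22^{-n}+\sqrt{2n}\,\|h\|\le0.36\,n+o(n).
$$
This is impossible for large $n$. ∎

## Appendix A. Proof of Theorem 2.2

Let $\mathcal G_k$ be the set of vectors $\Phi\nu-|\beta_k^\star|\phi_k$, where $\nu$ is a finite non-negative measure on $N_k$. Define
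$$
M=\sup_\Theta|\langle w,\phi\rangle|,\qquad X_k=\sup_{g\in\mathcal G_k}\frac{|\langle w,g\rangle|}{\|g\|+\varepsilon}.
$$
By Lemma C.2, $M$ is a maximum of at most $1+2\mathcal D(\Theta)$ Gaussian suprema, each of mean at most $4\varepsilon$. Lemma C.3 bounds $\mathbb EX_k$. Since $s\le1+\mathcal D(\Theta)/12$, there are at most $3(1+\mathcal D(\Theta))$ suprema in all.

By (9) and a union bound, with probability at least $1-1/\tau$ none of them exceeds its mean by more than $\varepsilon\sqrt{2\log(3\tau(1+\mathcal D(\Theta)))}$. If $\mathcal C$ is large enough, then on this event every $\kappa$ in (3) satisfies
$$
\max(\varepsilon,M,X_1,\dots,X_s)\le\kappa/100.
$$

We use the notation of Section 4 with $\mu=\hat\mu$. Comparing the values of (1) at $\hat\mu$ and $\mu^\star$ gives
$$
\tfrac12\|h\|^2+\kappa\big(\|\hat\mu\|_{\rm TV}-\|\mu^\star\|_{\rm TV}\big)\le\langle w,h\rangle\le\frac\kappa{100}\,(I_1+s\varepsilon+I_3).
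$$
We apply (6) on the left and (5) on the right. As $1/7-0.046>1/11$, we get
$$
\tfrac12\|h\|^2+\kappa\big(I_2+\tfrac1{11}I_3\big)\le1.13\,\kappa\sqrt s\,\|h\|+10^{-4}s\kappa^2.
$$
It follows that $\|h\|\le2.3\sqrt s\,\kappa$ and $I_2+I_3/11\le0.64\,s\kappa$. Hence $2I_2+I_3\le7.1\,s\kappa$, and (5) gives $I_1\le31\,s\kappa$.

By (8) below, $\sum_k\big|\|\mu_k\|_{\rm TV}-|\beta_k^\star|\big|\le I_1+I_2$. The first two quantities of the theorem are therefore at most $I_1+I_2+I_3$. On $N_k$ we have $\|\phi-\phi_k\|^2=2(1-\mathcal K(\cdot,\theta_k^\star))\le1$, so the third is at most $2I_2+I_3$. ∎

## Appendix B. Proof of Proposition 4.1

Set $q=e^{-6}$, so that $2q/(1-q)\le1/200$. Let $u_k=g_k/\|g_k\|$, with $u_k=0$ if $g_k=0$.

**Decorrelation of the local errors.** The vector $u_k$ lies in the span of three ordered vectors: the image of the part of $\mu_k$ to the left of $\theta_k^\star$, the feature $\phi_k$, and the image of the part to the right. For $j<k$, Lemma 3.2 (ii), (2) and (4) give
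$$
\mathcal D(b_j,a_k)\ge12(k-j)-4,\qquad\min\big(\mathcal D(b_j,\theta_k^\star),\mathcal D(\theta_j^\star,a_k)\big)\ge12(k-j)-2.
$$
We apply Proposition 3.3 to chains in these intervals. For $j\ne k$, it gives $|\langle u_j,u_k\rangle|\le\Lambda_3^2e^2q^{|j-k|}$. It also gives $|\langle u_j,\phi(\theta)\rangle|\le\Lambda_3e\,q^{|j-k|}$ whenever $\theta_k^\star$ lies in the closed interval between $\theta_j^\star$ and $\theta$. Since $\Lambda_3\le10/3$, we get for all $k$ and $\theta$:
$$
\sum_{j\ne k}|\langle u_j,u_k\rangle|\le0.42,\qquad\sum_{j\ne k}|\langle u_k,\phi_j\rangle|\le0.046,\qquad\sum_j|\langle u_j,\phi(\theta)\rangle|\le2.046.\tag{7}
$$
In the last sum, the terms of the (at most two) sources adjacent to $\theta$ are bounded by $1$.

**Proof of (5).** Let $u=\sum_kv_ku_k$. By (7), we have $\|u\|^2\le1.42\,s$ and
$$
\langle h,u\rangle\ge0.58\,I_1-2.046\,I_3.
$$
The Cauchy–Schwarz inequality gives (5).

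**Proof of (6).** Let $p_0=\sum_kv_k\phi_k$. Since $0\le\langle\phi_j,\phi_k\rangle\le q^{|j-k|}$, we have $\|p_0\|\le1.003\sqrt s$.

For $\theta\in\Theta$, let $A$ be its correlation with the nearest source in $[-\infty,\theta]$, and $B$ its correlation with the nearest source in $(\theta,+\infty]$. A missing source counts as $0$. By Lemma 3.2,
$$
\min(A,B)\le e^{-11/4},\qquad\sum_j\mathcal K(\theta,\theta_j^\star)\le\frac{A+B}{1-q}.
$$
On $N_{\rm far}$, this gives
$$
|\langle\phi(\theta),p_0\rangle|\le\frac{e^{-1/2}+e^{-11/4}}{1-q}\le0.68.
$$
On $N_k$, the measure $\rho$ has sign $-v_k$, and
$$
-v_k\langle\phi(\theta),p_0\rangle\le\sum_{j\ne k}\mathcal K(\theta,\theta_j^\star)\le\frac{q+e^{-11/4}}{1-q}\le0.68.
$$
Thus $\langle\Phi\rho,p_0\rangle\le0.68\,I_3$. Together with (7), this yields
$$
\sum_k\langle g_k,\phi_k\rangle\ge\langle h,p_0\rangle-0.046\,I_1-0.68\,I_3.
$$
On the other hand, $\|\mu\|_{\rm TV}=I_3+\sum_k\|\mu_k\|_{\rm TV}$ and
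$$
\|\mu_k\|_{\rm TV}-|\beta_k^\star|=\langle g_k,\phi_k\rangle+\int\big(1-\mathcal K(\cdot,\theta_k^\star)\big)\,d\mu_k.\tag{8}
$$
Therefore
$$
\|\mu\|_{\rm TV}-\|\mu^\star\|_{\rm TV}\ge I_2+0.32\,I_3-0.046\,I_1-1.003\sqrt s\,\|h\|.
$$
By (5), the right-hand side is at least $I_2+0.15\,I_3-1.1\sqrt s\,\|h\|$. This proves (6). ∎

## Appendix C. Auxiliary lemmas

We use the following standard facts [4]. If $Z$ is the supremum of $|\langle w,f\rangle|$ over a separable subset of the unit ball of $H$, then
$$
\operatorname{Var}Z\le\varepsilon^2,\qquad\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/2\varepsilon^2}\quad\text{for }t>0.\tag{9}
$$
We also use the Sudakov–Fernique inequality: if the increments of one centered Gaussian process have smaller variances than those of another, then its expected supremum is smaller.

### C.1. Supremum over the dictionary

**Lemma C.1.** *Let $(f_x)$ be vectors of norm at most $1$ such that $\|f_x-f_y\|^2\le2|\ell(x)-\ell(y)|$, where $\ell$ takes its values in an interval of length $1$. Then $Z=\sup_x|\langle w,f_x\rangle|$ satisfies $\mathbb EZ\le4\varepsilon$ and $\mathbb EZ^2\le17\varepsilon^2$.*

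*Proof.* We compare with $\sqrt2\,\varepsilon$ times a Brownian motion indexed by $\ell(x)$. This gives $\mathbb E\sup_x\langle w,f_x\rangle\le2\varepsilon/\sqrt\pi$. By symmetry, $\mathbb EZ\le\varepsilon+4\varepsilon/\sqrt\pi\le4\varepsilon$. The second bound follows from (9). ∎

**Lemma C.2.** *The set $\Theta$ is a union of at most $1+2\mathcal D(\Theta)$ sets, on each of which $\mathbb E\sup|\langle w,\phi\rangle|\le4\varepsilon$.*

*Proof.* Start from $x_0=\min\Theta$. Let $x_{i+1}$ be the first point after $x_i$ with $\mathcal K(x_i,x_{i+1})\le1/e$, as long as one exists. Each step contributes more than $1/2$ to $\mathcal D(\Theta)$, which bounds the number of steps. From $x_i$ up to but excluding $x_{i+1}$, or up to the end of $\Theta$ for the last index, the function $\ell=-\log\mathcal K(x_i,\cdot)$ takes its values in $[0,1)$. On this set, Lemma 3.2 (i) gives $\mathcal K(x,y)\ge e^{-|\ell(x)-\ell(y)|}$. So Lemma C.1 applies. ∎

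### C.2. Supremum near a source

Without a bound on the curvature of $\phi$, a Taylor expansion at the source is not available. We project out two features and sort the others by the size of what remains. Projecting the noise on active features is an idea used in [7]. A logarithmic factor of a similar kind occurs in total variation denoising [11].

**Lemma C.3.** *There is a universal constant $C$ such that $\mathbb EX_k\le C\varepsilon\sqrt{\log(e+|\beta_k^\star|/\varepsilon)}$.*

*Proof.* Write $c(x)=\mathcal K(\theta_k^\star,x)$, $J=\lceil\log(e+|\beta_k^\star|/\varepsilon)\rceil$ and $\delta=e^{-J}$. Split $N_k$ into
$$
N^-=\{x<\theta_k^\star\},\qquad N^0=\{x\ge\theta_k^\star:\ c(x)>e^{-\delta^2}\},\qquad N^+=\{x\ge\theta_k^\star:\ c(x)\le e^{-\delta^2}\}.
$$
If $N^+$ is not empty, let $\theta^+=\min N^+$ and $W=\operatorname{span}(\phi_k,\phi(\theta^+))$. Otherwise let $W=\mathbb R\phi_k$. Let $Q$ be the projection on $W^\perp$, and set $d(x)=\|Q\phi(x)\|$.

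**Geometry after projection.** We first have
$$
\langle Q\phi(x),Q\phi(y)\rangle\ge0\qquad\text{for }x,y\in N^-\cup N^+.\tag{10}
$$
If $N^+$ is empty, this is Lemma 3.1 (ii) in reversed order. Otherwise, by Schur's formula, the scalar product has the sign of the minor of $\mathcal K$ with rows $(\theta_k^\star,\theta^+,x)$ and columns $(\theta_k^\star,\theta^+,y)$. Each of these triples is put in order by an even permutation, so the minor is non-negative.

Where $d(x)>0$, set $u(x)=Q\phi(x)/d(x)$ and $\ell(x)=\log(d(x)/c(x))\le1/2$. Let $x,y$ be two such points, both in $N^-$ or both in $N^+$, with $y$ the farther from $\theta_k^\star$. Applying Lemma 3.1 (iii) once or twice gives $\langle Q\phi(x),Q\phi(y)\rangle\ge\mathcal K(x,y)\,d(x)^2$. Since $\mathcal K(x,y)\ge c(y)/c(x)$, we obtain
$$
\langle u(x),u(y)\rangle\ge e^{-|\ell(x)-\ell(y)|}.\tag{11}
$$
For $j\ge0$, define
$$
S_j^\pm=\{x\in N^\pm:\ d(x)>0,\ -j<\ell(x)\le1-j\},\qquad Z_j^\pm=\sup_{S_j^\pm}|\langle w,u\rangle|,
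$$
with $\sup\emptyset=0$. By (11), Lemma C.1 applies to each $Z_j^\pm$.

On $N^0$ we have $d(x)\le\|\phi(x)-\phi_k\|\le2\delta$ and $\|Q\phi(x)-Q\phi(y)\|^2\le2|\log c(x)-\log c(y)|$. So Lemma C.1 also applies to $Z^0=\sup_{N^0}|\langle w,Q\phi\rangle|/(2\delta)$, with the function $-\log c/(4\delta^2)$.

**Bound for one element of $\mathcal G_k$.** Let $g=\Phi\nu-|\beta_k^\star|\phi_k\in\mathcal G_k$, and set
$$
A=\|g\|+2\delta\|\nu\|_{\rm TV},\qquad m_j^\pm=\int_{S_j^\pm}d(x)\,\nu(dx).
$$
We have $Qg=\int Q\phi\,d\nu$, and the part of this integral over $N^0$ has norm at most $2\delta\|\nu\|_{\rm TV}$. Using (10) between different sets $S_j^\pm$ and (11) within each of them, we get
$$
e^{-1}\sum_{j,\pm}(m_j^\pm)^2\le\Big\|\int_{N^-\cup N^+}Q\phi\,d\nu\Big\|^2\le A^2.
$$
Since $d\le e^{1-j}$ on $S_j^\pm$, we also have $m_j^\pm\le e^{1+J-j}A$. We use the first bound for $j\le J$ and the second for $j>J$. This gives $|\langle w,g\rangle|\le YA$, where
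$$
Y=\|w-Qw\|+Z^0+\Big(e\sum_{j\le J,\,\pm}(Z_j^\pm)^2\Big)^{1/2}+\sum_{j>J,\,\pm}e^{1+J-j}Z_j^\pm.
$$
The variable $Y$ does not depend on $\nu$. By Lemma C.1 and $\dim W\le2$, its mean is at most a universal constant times $\varepsilon\sqrt J$.

Finally, $e^{-1/2}\|\nu\|_{\rm TV}\le\langle\Phi\nu,\phi_k\rangle\le|\beta_k^\star|+\|g\|$ and $\delta|\beta_k^\star|\le\varepsilon$. Hence $A\le5(\|g\|+\varepsilon)$, and so $X_k\le5Y$. ∎
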